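# Almost factorially many dominance relations for edge-concave functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer and Floudas characterized the edge-concave functions whose convex envelope is defined by a given triangulation through a system of dominance relations between vertex values. We show that, over a hyperrectangle in $\mathbb{R}^n$, this system can contain almost factorially many irredundant inequalities. There is an absolute constant $c$ such that, for all large $n$, some regular triangulation needs $n!/n^c$ of them, while $(n+1)!/2$ always suffice. This determines the maximum vertex degree of the secondary polytope of the $n$-cube up to a polynomial factor. The same construction shows that the logarithm of the number of vertex triangulations of the $n$-cube, regular or not, is within a polynomial factor of $n!$.

## 1. Introduction

Convex envelopes give the strongest convex underestimators available to a branch and bound method. For an *edge-concave* function on a polytope, the envelope depends only on the values at the vertices (Tardella, 2003). Multilinear functions on hyperrectangles are the main example (Rikun, 1997). After an affine change of variables the domain is $[0,1]^n$, with vertex set $V_n=\{0,1\}^n$. Every vector in $\mathbb{R}^{V_n}$ lists the vertex values of some multilinear function, so we identify a function with this vector.

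All triangulations below use only vertices of the cube. For a triangulation $T$, let $L_T$ be the piecewise affine interpolant of $f$, and put
$$\mathcal K(T):=\{f\in\mathbb{R}^{V_n}: L_T \text{ is the convex envelope of } f\}.$$
Meyer and Floudas (2005, Proposition 1) describe $\mathcal K(T)$ by *dominance relations*. These are the inequalities $\lambda\cdot f\ge 0$, where $\lambda$ is a minimal affine dependency of $V_n$ whose negative part lies in a simplex of $T$. For $n=3$ they obtain an algorithm that evaluates a few such relations, counts the dominant diagonals at each vertex, and consults a table of all triangulation types.

We ask how short the list of relations can be made in higher dimensions. A large number of simplices does not by itself force a long list. The standard triangulation has $n!$ simplices, but its cone consists of the submodular functions (Lovász, 1983). It is therefore described by $\binom n2 2^{n-2}$ relations, each comparing the two diagonals of a square.

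The triangulation $T$ is *regular* if $\mathcal K(T)$ has nonempty interior. In that case $\mathcal K(T)$ is the normal cone at a vertex of the secondary polytope (Gelfand et al., 1994; De Loera et al., 2010). Let $F(n)$ be the largest number of facets of such a cone, which is also the maximum vertex degree of that polytope. Let $\mathrm{Tr}(n)$ be the number of all triangulations of the cube. We prove that, for an absolute constant $c$ and all large $n$,
$$\frac{n!}{n^c}\le F(n)\le \frac{(n+1)!}{2},\qquad \frac{n!}{n^c}\le \log_2 \mathrm{Tr}(n)\le n(n+1)\,n!. \tag{1}$$
The upper bounds are elementary, and the lower bounds are our contribution.

Earlier work on these numbers is mainly computational. The 3-cube has 74 triangulations, all regular. The 4-cube has nonregular triangulations (De Loera, 1996). It has 92,487,256 triangulations in total (Pournin, 2013), of which 87,959,448 are regular (see Huggins et al., 2008). Asymptotic bounds are known for other families, such as products of two simplices with one factor fixed (Santos, 2005) and cyclic polytopes of fixed dimension (Padrol et al., 2022). We know of no earlier superexponential lower bound on $F(n)$, and of no earlier estimate of $\log \mathrm{Tr}(n)$ within a polynomial factor.

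Several ingredients are borrowed.

- Haiman (1991) triangulated cubes by products, and Orden and Santos (2003) combined products with random colourings.
- The product in Section 2 is the simplicial product of foldable triangulations studied by Joswig and Witte (2007). We need it with quantitative bounds.
- Padrol et al. (2022) vary the height of one point to pass through many flips in succession. Here many flips are made to occur at the same height.
- Counting triangulations by refining nonsimplicial cells independently is a standard device; see Nevo et al. (2016).

Section 2 establishes two properties of products. Section 3 constructs a triangulation with polynomially bounded heights, and a point of bounded denominator whose barycentric coordinates are all nonzero in at least half of the simplices. Section 4 converts these simplices into irredundant relations and proves (1). Section 5 concludes.

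## 2. Geometry of staircase products

We identify a simplex with its vertex set. Let $A\subset\mathbb{R}^N$ be finite and affinely spanning, and let $h\in\mathbb{R}^A$. A *cell* of $h$ is a set $\{u\in A:\ell(u)=h(u)\}$, where $\ell$ is affine and $\ell\le h$ on $A$. The full-dimensional cells subdivide $\operatorname{conv}(A)$, and every cell lies in one of them. If they are the simplices of $T$, we say that $h$ *induces* $T$.

For a full-dimensional simplex $\sigma\subseteq V_N$ and a point $x\in\mathbb{R}^N$, let $\mu^\sigma(x)\in\mathbb{R}^{V_N}$ be the vector of barycentric coordinates of $x$, extended by zero outside $\sigma$. Its entries may be negative. The affine interpolant of $h$ on $\sigma$ is $x\mapsto h\cdot\mu^\sigma(x)$.

Let $B,H$ be positive integers. A *$(B,H)$-triangulation* is a triangulation $T$ of $[0,1]^N$, together with a colouring $\chi:V_N\to\{0,\dots,N\}$, such that:

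1. $\chi$ is bijective on every simplex of $T$;
2. for $\sigma\in T$ and $x\in V_N$, the vector $\mu^\sigma(x)$ is integral and has $1$-norm at most $B$;
3. $T$ is induced by an integral vector $h$ with entries in $[-H,H]$.

By property 2, the affine map $\mu^\sigma$ has integer coefficients. Hence every simplex has volume $1/N!$, and $|T|=N!$. By convexity, the norm bound holds for all $x\in[0,1]^N$. Permuting the colours preserves all three properties. The segment $[0,1]$, with $\chi(x)=x$, is a $(1,1)$-triangulation.

Let $(T_i,\chi_i)$, $i=1,\dots,r$, be such triangulations of dimensions $N_i$, and put $N=\sum_i N_i$. Choose a simplex $\sigma_i=\{u^i_0,\dots,u^i_{N_i}\}\in T_i$ for each $i$, indexed by colour. Choose also a word of length $N$ in which the letter $i$ occurs $N_i$ times. Let $a_i(t)$ count the occurrences of $i$ among the first $t$ letters, and set
$$p_t:=\big(u^1_{a_1(t)},\dots,u^r_{a_r(t)}\big),\qquad \sigma:=\{p_0,\dots,p_N\}.$$
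The *staircase product* is the collection of all these sets $\sigma$. It is coloured by $\chi(x)=\sum_i\chi_i(x_i)$, so that $\chi(p_t)=t$.

Barycentric coordinates in a product are easy to compute. Let $x=(x_1,\dots,x_r)$, where $x_i$ has coordinates $\mu^i_0,\dots,\mu^i_{N_i}$ in $\sigma_i$. Define the *tail sums* $A^i_a:=\sum_{b\ge a}\mu^i_b$. If position $t$ of the word holds the $a$th occurrence of $i$, put $w_t:=A^i_a$. Put also $w_0:=1$ and $w_{N+1}:=0$. Since $x_i=u^i_0+\sum_{a\ge1}A^i_a(u^i_a-u^i_{a-1})$, we have
$$x=p_0+\sum_{t=1}^N w_t(p_t-p_{t-1})=\sum_{t=0}^N (w_t-w_{t+1})\,p_t. \tag{2}$$

**Lemma 1.** *A staircase product of $(B,H)$-triangulations, of total dimension $N$, is a $(B',H')$-triangulation with $B'=4NB$ and $H'=4N^3B'H$.*

*Proof.* Equation (2) holds for every $x$, so each $\sigma$ is a full-dimensional simplex. For $x\in V_N$, the $w_t$ are integers of absolute value at most $B$. This gives property 2, because $2(N+1)B\le B'$.

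Let $h_i$ be heights for $T_i$ as in property 3. Put $M:=3N^2B'$ and
$$h(x):=M\sum_i h_i(x_i)-\chi(x)^2 .$$
Then $|h|\le H'$. The interpolant of $h$ on $\sigma$ is $\ell(x)=M\sum_i\ell_i(x_i)+\psi(x)$, where $\ell_i$ interpolates $h_i$ on $\sigma_i$, and $\psi$ interpolates $-\chi^2$ on $\sigma$. We compare $h$ and $\ell$ at a vertex $x$.

If $x\notin\sigma_1\times\dots\times\sigma_r$, integrality gives $\sum_i(h_i-\ell_i)(x_i)\ge1$. Therefore
$$h(x)-\ell(x)\ge M-N^2-N^2B'>0.$$

If $x\in\sigma_1\times\dots\times\sigma_r$, exactly $\chi(x)$ of the numbers $w_1,\dots,w_N$ equal $1$, and the others vanish. By (2),
$$\psi(x)=-\sum_{t=1}^N(2t-1)w_t\le-\chi(x)^2 .$$
Equality holds only if the ones come first, that is, only if $x\in\sigma$.

Thus every $\sigma$ is a cell of $h$. There are $\prod_i N_i!\cdot N!/\prod_iN_i!=N!$ distinct such cells, each of volume $1/N!$. They are therefore all the full-dimensional cells. ∎

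Call $T$ *exposed at $q$* if, for every $\sigma\in T$, there is a vector $g$ such that
$$g\cdot\mu^\tau(q)<g\cdot\mu^\sigma(q)\quad\text{for all }\tau\in T\text{ with }\mu^\tau(q)\ne\mu^\sigma(q). \tag{3}$$
The segment is trivially exposed at every point. This property will be the source of irredundancy.

**Lemma 2.** *If each $T_i$ is exposed at $q_i$, then their staircase product is exposed at $q=(q_1,\dots,q_r)$.*

*Proof.* We omit the arguments $q$ and $q_i$. Fix a simplex $\sigma$ with factors $\sigma_i$, and let $g_i$ satisfy (3) for $\sigma_i$. For any simplex $\tau$ of the product, the marginal of $\mu^\tau$ on the $i$th factor is $\mu^{\tau_i}$. Hence, for $G(x):=\sum_i g_i(x_i)$, the value $G\cdot\mu^\tau$ is largest exactly on the set
$$\mathcal S:=\{\tau:\mu^{\tau_i}=\mu^{\sigma_i}\text{ for all }i\}.$$
It suffices to find $g$ satisfying (3) for $\tau\in\mathcal S$, since a large multiple of $G$ can then be added.

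On the vertices of each factor, fix a total order $\preceq$ refining the order by colour. Vertices of different factors are regarded as distinct. For a vertex $y$ of factor $i$, let $I_y(x)$ be the indicator of $x_i\succeq y$. The number $A_y:=I_y\cdot\mu^\tau$ depends only on a marginal, so it is the same for all $\tau\in\mathcal S$.

Along the vertices $p_0,\dots,p_N$ of $\tau$, the function $I_y$ is nondecreasing. Let $\theta_\tau(y)$ be the first $t$ with $I_y(p_t)=1$, or $N+1$ if there is none. On $\tau$, a product of such indicators equals the one that switches last. Thus, for $\tau\in\mathcal S$,
$$(I_{y_1}\cdots I_{y_k})\cdot\mu^\tau=A_{y_j}\quad\text{whenever $j$ maximizes }\theta_\tau(y_j). \tag{4}$$
In particular, $A_y\ne A_z$ implies $\theta_\tau(y)\neq\theta_\tau(z)$. Define
$$g:=\sum_{(y,z):\ \theta_\sigma(y)<\theta_\sigma(z)}(A_z-A_y)\,I_yI_z .$$
By (4), for $\tau\in\mathcal S$,
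$$g\cdot\mu^\sigma-g\cdot\mu^\tau=\sum_{\substack{\theta_\sigma(y)<\theta_\sigma(z)\\ \theta_\tau(y)>\theta_\tau(z)}}(A_z-A_y)^2\ \ge 0.$$

Suppose equality holds. Then any $y,z$ with $A_y\ne A_z$ switch in the same strict order in $\sigma$ and in $\tau$. So (4) has the same value for $\sigma$ and $\tau$, for every choice of one vertex $y_i$ from each factor. These values are the sums of $\mu^\sigma$ and $\mu^\tau$ over the sets $\{x:x_i\succeq y_i\text{ for all }i\}$. Taking differences in each factor gives $\mu^\tau=\mu^\sigma$. ∎

Call $\sigma$ *full at $q$* if all $N+1$ barycentric coordinates of $q$ in $\sigma$ are nonzero. By (2), this means that consecutive numbers $w_t$ differ.

In the product of $N$ segments, which is the standard triangulation, $w_1,\dots,w_N$ is a permutation of the coordinates of $q$. If $q\in[0,1]^N$ has bounded denominator, equal neighbours are frequent. Permuting the colours between successive products creates new tail sums and can remove these coincidences.

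*Example 1.* The point $(\frac13,\frac19)$ has coordinates $\frac19(6,2,1)$ in the triangle $(00,10,11)$, with tail sums $\frac19(3,1)$. Multiply by a segment carrying the point $\frac13$, and use the word $121$. Then $(w_1,w_2,w_3)=\frac19(3,3,1)$, so the resulting tetrahedron is not full. Now recolour the triangle in the order $(10,00,11)$. Its tail sums become $\frac19(7,1)$, and the same word gives a full tetrahedron with coordinates $\frac19(2,4,2,1)$.

## 3. Construction of a triangulation with many full simplices

**Proposition 1.** *There is an integer $s\ge2$ with the following property. For every $m\ge1024$ there are an $(m^{10},m^{70})$-triangulation $T$ of $[0,1]^m$ and a point $q\in(0,1)^m$ such that $sq$ is integral, $T$ is exposed at $q$, and at least $m!/2$ simplices of $T$ are full at $q$.*

The proof has four steps.

- **Step 1:** Define $T$ by iterated products with random recolouring.
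- **Step 2:** Show that if barycentric coordinates seldom repeat, their tail sums are well spread.
- **Step 3:** Deduce that the coordinates in the next product again seldom repeat.
- **Step 4:** Bound the expected number of zero coordinates.

The construction uses a large absolute constant $N_0$. All constants implied by $O(\cdot)$ are absolute and independent of $N_0$.

### 3.1. Step 1: random recolouring

We define a random triangulation $T_N$ and a deterministic point $q^N$ for every $N\ge1024$.

For $N\le N_0$, let $T_N$ be the product of $N$ segments, and let $q^N:=(3^{-1},\dots,3^{-N})$.

For $N>N_0$, put $r:=\lceil N^{1/4}\rceil$ and write $N=N_1+\dots+N_r$, with parts differing by at most one. If $N_0$ is large, then $1024\le N_i\le N^{4/5}$. Take independent copies of $T_{N_1},\dots,T_{N_r}$, and apply an independent uniformly random permutation to the colours of each. Let $T_N$ be their staircase product, and let $q^N:=(q^{N_1},\dots,q^{N_r})$.

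With $s:=3^{N_0}$, the point $sq^N$ is integral. By Lemma 2, every outcome $T_N$ is exposed at $q^N$.

By Lemma 1, every outcome is an $(N^{10},N^{70})$-triangulation. Indeed, the initial cases have bounds $(4N,16N^4)$. In the inductive step, the factors have bounds $(N^8,N^{56})$, so the product has bounds $(4N^9,16N^{68})$.

Now choose $\sigma\in T_N$ uniformly, and let $\mu=(\mu_0,\dots,\mu_N)$ list the coordinates of $q^N$ in $\sigma$ by colour. For $N>N_0$, the vector $\mu$ is obtained through (2) from a uniformly random word and from the vectors $\mu^1,\dots,\mu^r$ of the factors. The word and these vectors are mutually independent. Because of the recolouring, each $\mu^i$ is *exchangeable*: its distribution is invariant under permutations of its entries.

For a vector $\xi$, let $D(\xi)$ be the number of ordered pairs $(t,t')$ with $\xi_t=\xi_{t'}$, including those with $t=t'$. Let $Z(\xi)$ be the number of zero entries. We shall prove by induction that
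$$\mathbb E\,D(\mu)\le 8(N+1),\qquad \mathbb E\,Z(\mu)\le \tfrac12-N^{-1/10}. \tag{5}$$

For $N\le N_0$, the sequence $w_0,\dots,w_{N+1}$ is an ordering of $\{1,3^{-1},\dots,3^{-N},0\}$. By uniqueness of finite ternary expansions, different ordered pairs of distinct elements of this set have different differences. Hence $D(\mu)=N+1$ and $Z(\mu)=0$. Since $N\ge1024$, both bounds in (5) hold.

### 3.2. Step 2: spread of tail sums

For a random variable $X$ with finitely many values, write
$$\|X\|^2:=\sum_x\Pr(X=x)^2 .$$
Thus $\|X\|$ is the Euclidean norm of its probability mass function. By convexity, $\|X\|$ and $\|X\|^2$ are at most the expectations of their conditional versions, under any conditioning. Also $\Pr(X=0)\le\|X\|$. If $X_1,\dots,X_k$ are independent and $k\geq2$, then conditioning on $X_3,\dots,X_k$ and applying Cauchy–Schwarz gives
$$\Pr(X_1+\dots+X_k=0)\le\|X_1\|\,\|X_2\|. \tag{6}$$

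We use the following theorem of Erdős (1945). Given $J$ real numbers, each at least $\delta>0$, at most $\binom{J}{\lfloor J/2\rfloor}$ of their $2^J$ subset sums lie in any half-open interval of length $\delta$. The proof of part (b) below combines this theorem with a second source of randomness on a smaller scale, in the spirit of Kesten (1969).

**Lemma 3.** *Let $N\ge1024$, and let $\xi=(\xi_0,\dots,\xi_N)$ be an exchangeable random vector with finitely many values, such that $\mathbb E\,D(\xi)\le8(N+1)$.*

*(a) If $\varphi:\{0,\dots,N\}\to\mathbb{R}$ is nonconstant and takes at most five values, then $\|\sum_a\varphi(a)\xi_a\|^2\le200/N$.*

*(b) $\sum_{a=1}^N\|\xi_a+\dots+\xi_N\|^2=O(N^{-1/2})$.*

*Proof.* Put $\nu:=N+1$ and $\kappa:=D(\xi)/\nu^2$. Then $\kappa\ge1/\nu$ and $\mathbb E\kappa\le8/\nu$. We first condition on the multiset of entries. This fixes $\kappa$, and $\xi$ becomes a uniformly random arrangement of $\nu$ labelled numbers. If $X$ is drawn uniformly from a fixed collection of at least $\alpha\nu$ of these numbers, then
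$$\|X\|^2\le\kappa/\alpha^2. \tag{7}$$

(a) Let $P$ be a largest level set of $\varphi$, and take $a_0\notin P$. Condition further on the entries outside $P\cup\{a_0\}$. The sum becomes a nonconstant affine function of $\xi_{a_0}$, which is uniform among at least $\nu/5$ remaining numbers. By (7), the squared norm given the multiset is at most $25\kappa$. Taking expectations proves (a).

(b) Let $S_a$ be the sum over a uniformly random subset $U$ of $a$ of the $\nu$ numbers. Put $Q:=\sum_{a=1}^N\|S_a\|^2$, which is the conditional version of the sum in (b). Always $Q\le N$. We claim that
$$Q=O(\kappa\sqrt\nu)\qquad\text{if }\kappa<1/9. \tag{8}$$
By complementation it suffices to treat $a\le\nu/2$. The terms with $a<\sqrt\nu$ contribute at most $25\kappa\sqrt\nu$, by the proof of (a). Assume from now on that $\sqrt\nu\le a\le\nu/2$.

Sort the numbers and divide them into a lower, a middle and an upper group. Give each outer group $k:=\lfloor\nu/3\rfloor$ members. Let $\delta$ be the smallest upper number minus the largest lower number. The middle group has at least $\nu/3$ members and lies in a closed interval of length $\delta$. Since $\kappa<1/9$, its members are not all equal, so $\delta>0$.

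Match the lower and upper groups into $k$ pairs, and let $J$ count the pairs with exactly one member in $U$. Then
$$\mathbb EJ=\frac{2ka(\nu-a)}{\nu(\nu-1)}\ge \frac a4 .$$
Replacing one member of $U$ changes $J$ by at most $2$. Azuma's inequality, with the members of $U$ revealed one at a time, gives $\Pr(J<a/8)\le e^{-a/512}$. The set $U$ misses the middle group with probability at most $(2/3)^a$, and contains it with probability at most $2^{-\nu/3}$. These three exceptional events have total probability $O(\nu^{-2})$.

Condition on the number of members of $U$ in each pair. This also fixes their number in the middle group. Suppose that none of the exceptional events occurs. Then $S_a=X+Y$, where the contribution $X$ of the middle group and the contribution $Y$ of the pairs are independent.

The variable $Y$ is determined by $J$ independent fair choices, each between two numbers at least $\delta$ apart. By Erdős's theorem, $Y$ lies in any given closed interval of length $\delta$ with probability at most $\rho=O(a^{-1/2})$.

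In the middle group, take the smaller of the selected and unselected parts, which is nonempty. Reveal all but one of its members, in random order. Then $X$ is a constant plus or minus a number drawn uniformly from at least $\nu/6$ middle numbers. So $X$ takes values in a closed interval $I$ of length $\delta$, and $\|X\|^2\le36\kappa$ by (7). By Cauchy–Schwarz,
$$\Pr(X+Y=x)^2\le\Pr(Y\in x-I)\sum_y\Pr(Y=y)\Pr(X=x-y)^2 .$$
Summing over $x$ gives $\|X+Y\|^2\le36\kappa\rho$. Averaging over the conditionings made after fixing the multiset, we obtain
$$\|S_a\|^2=O(\kappa a^{-1/2}+\nu^{-2}).$$
Summation over $a$ proves (8).

Finally, remove the conditioning on the multiset. Apply the triangle inequality to the $N$ mass functions, regarded as a single vector. The square root of the sum in (b) is then at most
$$\mathbb E\sqrt Q\le O(\nu^{1/4})\sqrt{\mathbb E\kappa}+\sqrt N\,\Pr(\kappa\ge1/9)=O(N^{-1/4}),$$
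because $\Pr(\kappa\ge1/9)\le72/\nu$. ∎

Let $N>N_0$, and assume (5) for the factors. Lemma 3 applies to each $\mu^i$. In Steps 3 and 4, norms are taken conditionally on the word. For every word,
$$\Gamma:=\sum_{t=1}^N\|w_t\|^2=\sum_{i=1}^r\sum_{a=1}^{N_i}\|A^i_a\|^2=O\big(r\,(N/r)^{-1/2}\big)=O(N^{-1/8}). \tag{9}$$

### 3.3. Step 3: repeated coordinates

At most $7(N+1)$ ordered pairs $(t,t')$ satisfy $|t-t'|\le1$ or have a member in $\{0,N\}$. For any other pair, the equation $\mu_t=\mu_{t'}$ reads
$$w_t-w_{t+1}-w_{t'}+w_{t'+1}=0, \tag{10}$$
and involves four distinct positions of the word.

Given the word, group the terms of (10) by letter. Different groups are independent. Each group is a signed sum of at most four tail sums of one factor, with distinct indices. It therefore has the form in Lemma 3(a). There are three cases.

*At least three letters occur.* Then two of them occur exactly once. By (6), the probability of (10) is at most half the sum of the squared norms of its four terms. These pairs contribute at most $2N\Gamma=O(N^{7/8})$ to $\mathbb E\,D(\mu)$.

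*Exactly two letters occur.* The expected number of such pairs is $O(N^2/r^2)$. By (6) and Lemma 3(a), each satisfies (10) with probability $O(r/N)$. Their contribution is $O(N/r)=O(N^{3/4})$.

*Only one letter occurs.* The expected number of such pairs is $O(N^2/r^3)$. By Lemma 3(a), each satisfies (10) with probability $O(\sqrt{r/N})$. Their contribution is $O(N^{7/8})$.

Hence $\mathbb E\,D(\mu)\le7(N+1)+O(N^{7/8})$. This gives the first bound in (5) when $N_0$ is large.

### 3.4. Step 4: zero coordinates

Put $z_i:=\mathbb E\,Z(\mu^i)$. By exchangeability, a specified entry of $\mu^i$ vanishes with probability $z_i/(N_i+1)$.

If positions $t$ and $t+1$ both hold the letter $i$, then $\mu_t$ is an entry of $\mu^i$. The expected number of such $t$ is $N_i(N_i-1)/N$. Their total contribution to $\mathbb E\,Z(\mu)$ is therefore at most
$$\sum_i z_i\,\frac{N_i}{N}\le\max_i z_i .$$

The coordinates $\mu_0$ and $\mu_N$ are also entries of factors. They contribute $O(r/N)$.

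If positions $t$ and $t+1$ hold different letters, (6) gives $\Pr(\mu_t=0)\le\|w_t\|\,\|w_{t+1}\|$. These indices contribute at most $\Gamma$.

Using (9), the induction hypothesis and $N_i\le N^{4/5}$, we obtain
$$\mathbb E\,Z(\mu)\le \tfrac12-N^{-2/25}+O(N^{-1/8})\le\tfrac12-N^{-1/10}$$
when $N_0$ is large. This completes the proof of (5).

A uniformly chosen simplex of the random triangulation $T_m$ is therefore full at $q^m$ with probability at least $1/2$. Some outcome has at least $m!/2$ full simplices, which proves Proposition 1. ∎

## 4. Irredundant dominance relations

We now add a bounded number of coordinates, so that each full simplex gives a minimal affine dependency. Because the heights are polynomially bounded, many of these dependencies can be made tight at once.

**Proposition 2.** *There is an absolute constant $c$ such that, for all large $n$, the $n$-cube has a regular triangulation $T^*$ for which $\mathcal K(T^*)$ has at least $n!/n^c$ facets defined by dominance relations on $n+2$ vertices. For every triangulation $T$ of the $n$-cube, $\mathcal K(T)$ is described by at most $(n+1)!/2$ dominance relations.*

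*Proof.* We begin with the upper bound. The interpolant $L_T$ is the envelope if and only if it is convex. This holds if and only if it is convex across each common facet of two simplices, and each such condition is one dominance relation. There are at most $n!$ simplices, and hence at most $(n+1)\,n!/2$ common facets.

For the lower bound, take $s$ from Proposition 1 and put $m:=n-s-1$. Let $T$ and $q$ be as in that proposition. Let $h$ be an integral vector inducing $T$, with $|h|\le m^{70}$. Identify $V_m$ with $V_m\times\{0\}\subset V_n$, and abbreviate $\mu^\sigma(q)$ to $\mu^\sigma$.

*The dependencies.* The entries of $sq$ are integers between $0$ and $s$. We can therefore choose $b_1,\dots,b_{s+1}\in V_m$ with sum $sq$. Define vertices of the $n$-cube by
$$a_j:=(b_j,e_j)\quad(j=1,\dots,s+1),\qquad v:=(0,e_1+\dots+e_{s+1}),$$
where the $e_j$ are the unit vectors of $\mathbb{R}^{s+1}$. For $\sigma\in T$, the set $\hat\sigma:=\sigma\cup\{a_1,\dots,a_{s+1}\}$ is an $n$-simplex. The affine dependencies of $C_\sigma:=\hat\sigma\cup\{v\}$ are the multiples of
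$$\lambda^\sigma:=\mathbf 1_v-\sum_{j=1}^{s+1}\mathbf 1_{a_j}+s\mu^\sigma,$$
where $\mathbf 1_u\in\mathbb{R}^{V_n}$ is the unit vector at $u$. If $\sigma$ is full, the support of $\lambda^\sigma$ consists of all $n+2$ points of $C_\sigma$.

*Simultaneous ties.* Each number $s\,h\cdot\mu^\sigma$ is an integer of absolute value at most $sm^{80}$. Some value $\eta$ is therefore shared by at least
$$\frac{m!}{2(2sm^{80}+1)}\ \ge\ \frac{n!}{n^{s+82}}$$
full simplices, when $n$ is large. Put $c:=s+82$. Let $\Sigma$ be the set of all $\sigma\in T$ with this value, and let $\Sigma^*\subseteq\Sigma$ consist of the full ones.

Define heights $f_0$ on $V_m\cup\{a_1,\dots,a_{s+1},v\}$ by
$$f_0=h\ \text{ on }V_m,\qquad f_0(a_j)=0,\qquad f_0(v)=-\eta .$$
Then $\lambda^\sigma\cdot f_0=0$ exactly when $\sigma\in\Sigma$. These heights have two properties:

(i) $C_\sigma$ is a cell for every $\sigma\in\Sigma$.

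(ii) Each cell is either affinely independent, or its dependencies are exactly the multiples of some $\lambda^\sigma$ with $\sigma\in\Sigma$.

For (i), use the interpolant of $f_0$ on $\hat\sigma$. For (ii), note that any cell meets $V_m$ in a cell of $h$, and so lies in some $C_\sigma$. Any dependency supported on a cell is orthogonal to $f_0$.

*Extension to the cube.* Add the remaining vertices $u$ of $V_n$ one at a time. Choose $f_0(u)$ larger than the value at $u$ of every affine function that interpolates $f_0$ on an affine basis of earlier points. This preserves (i).

If a new cell $C$ contains $u$, then $u\notin\operatorname{aff}(C\setminus\{u\})$. Otherwise we could extend a basis of $C\setminus\{u\}$ to an affine basis of earlier points, and its interpolant would take the value $f_0(u)$ at $u$. Thus the dependencies of any new cell $C$ are those of $C\setminus\{u\}$, which is an earlier cell. So (ii) is preserved as well, and we obtain $f_0\in\mathbb{R}^{V_n}$ with both properties.

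*Small perturbations.* Let $g\in\mathbb{R}^{V_n}$ be sufficiently small. The full-dimensional cells of $f_0+g$ are then those of the restrictions $g|_C$, where $C$ ranges over the full-dimensional cells of $f_0$. Indeed, the affine function defining such a cell of $g|_C$ is uniformly small on $V_n$. Adding it to the affine function defining $C$ preserves the strict inequalities outside $C$, and the resulting cells cover the cube.

Suppose that $C$ has the dependency $\lambda^\sigma$, and that $\lambda^\sigma_u\neq0$. Then $g(u)$ exceeds the value at $u$ of the interpolant of $g$ on $C\setminus\{u\}$ by $\lambda^\sigma\cdot g/\lambda^\sigma_u$. If $\lambda^\sigma\cdot g>0$, the cell $C$ is therefore divided into the simplices $C\setminus\{u\}$ with $\lambda^\sigma_u>0$.

It follows from (ii) that $f_0+g$ induces one and the same triangulation $T^*$ for all small $g$ satisfying
$$\lambda^\sigma\cdot g>0\qquad\text{for all }\sigma\in\Sigma. \tag{11}$$
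Small positive multiples of $\mathbf 1_v$ satisfy (11), so $T^*$ exists and is regular. For $\sigma\in\Sigma$ we have $\hat\sigma\in T^*$, because $\lambda^\sigma_v=1$. Consequently $\lambda^\sigma\cdot f\ge0$ is a dominance relation, and it is valid on $\mathcal K(T^*)$.

*Irredundancy.* Fix $\sigma\in\Sigma^*$. The support of $\mu^\sigma$ is $\sigma$, so no other simplex of $T$ has the same coordinate vector. Since $T$ is exposed at $q$, there is $g^\sigma\in\mathbb{R}^{V_m}$ with $g^\sigma\cdot\mu^\tau<g^\sigma\cdot\mu^\sigma$ for all $\tau\ne\sigma$.

Let $g$ equal $-g^\sigma$ on $V_m$, let $g(v):=s\,g^\sigma\cdot\mu^\sigma$, and let $g$ vanish elsewhere. Then
$$\lambda^\tau\cdot g=s\,(g^\sigma\cdot\mu^\sigma-g^\sigma\cdot\mu^\tau),$$
which is zero for $\tau=\sigma$ and positive for every other $\tau$.

For small $\varepsilon>0$, the point $f_0+\varepsilon g$ lies on the hyperplane $\lambda^\sigma\cdot f=0$. By (11), every nearby $f$ with $\lambda^\sigma\cdot f>0$ belongs to $\mathcal K(T^*)$. The valid inequality $\lambda^\sigma\cdot f\ge0$ therefore defines a facet. Different members of $\Sigma^*$ give dependencies with different supports, and hence different facets. ∎

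The same cells give the second lower bound in (1).

**Proposition 3.** *For all large $n$,*
$$n!/n^c\le\log_2\mathrm{Tr}(n)\le n(n+1)\,n! .$$
*The lower bound holds already for a family of triangulations that all have the same edges and agree on the boundary of the cube.*

*Proof.* A triangulation can be specified by a list of $n!$ simplices, with repetitions allowed. Each simplex is specified by $n(n+1)$ bits. This gives the upper bound.

For $\sigma\in\Sigma^*$, the set $C_\sigma$ is a full-dimensional circuit, so it has two triangulations (De Loera et al., 2010, Section 2.4). The faces of one are the subsets that do not contain the positive part of $\lambda^\sigma$. The faces of the other are the subsets that do not contain the negative part. The two agree on the boundary of $\operatorname{conv}(C_\sigma)$, whose proper faces are simplices.

The polytopes $\operatorname{conv}(C_\sigma)$ have disjoint interiors, and $T^*$ restricts to one of the two triangulations on each. Choosing between the two independently gives $2^{|\Sigma^*|}$ triangulations of the cube, all equal on its boundary.

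These triangulations have the same edges provided both parts of each $\lambda^\sigma$ have at least three points. The negative part contains the $s+1\ge3$ points $a_j$. The positive part contains $v$ and the positive support of $\mu^\sigma$. That support is nonempty, since the entries of $\mu^\sigma$ sum to one. If it were a single vertex $u$, then $u$ would be a convex combination of points of $[0,1]^m$ with positive weight on the interior point $q$, which is impossible. ∎

A regular triangulation is determined by its GKZ vector, which has $2^n$ integer entries between $1$ and $n!$ (Gelfand et al., 1994). There are thus at most $(n!)^{2^n}$ regular triangulations. By Proposition 3, they form a fraction of at most $2^{-n!/(2n^c)}$ of all triangulations when $n$ is large.

## 5. Conclusions

In the worst case, removing redundant dominance relations saves only a polynomial factor over checking every pair of adjacent simplices. The necessary relations found here involve $n+2$ vertices each, the largest possible number, so none is supported on a proper face of the hyperrectangle. A table of all triangulation types, as used in three dimensions, has $2^{\,n!\,n^{\pm O(1)}}$ entries even after identifying the $2^n n!$ reorientations, and almost all of its entries are nonregular.

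The lower bound on $F(n)$ concerns linear systems in the vertex values that describe the whole cone $\mathcal K(T)$. It does not bound the running time of arbitrary algorithms. Our constant $c$ is very large, and the results say nothing about small dimensions. Two questions remain: the correct polynomial factors in (1), and the number of relations needed when $f$ is restricted to multilinear functions of bounded degree.
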